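\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\DeclareMathOperator{\Wr}{Wr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\Rank}{Rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
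\setlist[enumerate]{label={(\alph*)}}
\allowdisplaybreaks

\begin{document}

\title{Time-varying CARMA representations of\\ locally stationary state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bitter, Stelzer and Str\"oh asked whether time-varying L\'evy-driven state space processes are time-varying CARMA processes. For univariate models with smooth coefficient functions we give a necessary and sufficient condition and determine the least CARMA order. The same order applies to equality in law if the noise has jumps and the process vanishes on no interval. Among the stable $p$-dimensional models whose coefficients and all their derivatives are bounded, an open and dense set has stable representations of order $p+1$. On a non-empty open set, order $p$ cannot even reproduce the covariance function. For locally stationary sequences $\{Y_N\}$ with such coefficients we obtain exact representations of order $p+k$ for all large $N$, which are uniformly stable and smooth in rescaled time and in $1/N$. Here the frozen systems are assumed to be uniformly stable, with a controllability determinant that vanishes at most to order $k$, uniformly in time. The bound $p+k$ is attained.
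\end{abstract}

\section{Introduction}\label{sec1}
A basic fact about stationary continuous-time series is that L\'evy-driven state space processes and CARMA processes form the same class \cite[Corollary 3.4]{SS2012}. In the univariate case a state space of dimension $p$ leads to a CARMA process of order $p$. Nothing is therefore lost by specifying only an autoregressive and a moving average polynomial.

Bitter, Stelzer and Str\"oh \cite{BSS2021} carried Dahlhaus' notion of local stationarity \cite{D1996} over to continuous time, with time-varying state space and time-varying CARMA (tvCARMA) processes as their main examples. Limit theorems and estimators for these models followed in \cite{SS2021,S2021}. In \cite[Section 4.2]{BSS2021} it is asked whether the two time-varying classes still coincide, and two partial answers are given. A two-dimensional model with discontinuous coefficients has no representation of order two. On the other hand, by a theorem of Silverman \cite{S1966}, a smooth model can be brought into CARMA form by an invertible change of the state exactly when its controllability determinant has no zero.

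Zeros of this determinant cannot be neglected, since a change of sign survives small perturbations. They already occur for the sum of two CAR(1) processes with common noise whose rates cross. Moreover, two models may generate the same process without being related by a change of the state.

In this paper we answer the question for smooth coefficient functions. The least tvCARMA order is one plus the largest multiplicity of a zero in certain spaces spanned by the kernel, and no representation exists if these multiplicities are unbounded (Theorem \ref{thm:order}). No minimality assumption is needed, and the competing tvCARMA models need only have continuous coefficients. If the noise has jumps and the process vanishes on no interval, the answer is the same for equality in law. Under uniform versions of the assumptions, stability can be kept without raising the order (Theorem \ref{thm:stable}).

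Our main result, Theorem \ref{thm:seq}, concerns locally stationary sequences $\{Y_N\}$. Here a representation should remain stable and converge as $N\to\infty$. The difficulty is that at a zero of the frozen controllability determinant all controllability matrices lose rank in the limit, however many columns one takes. Suppose that the coefficients and their derivatives are bounded, that the frozen systems are uniformly stable, and that this determinant vanishes at most to order $k$, uniformly in time. We show that for large $N$ there is an exact representation of order $p+k$ with a stable limit and with coefficients that are smooth in $(t,1/N)$. This order cannot be lowered in general. For analytic periodic coefficients some finite order suffices without any controllability assumption.

It follows that the time-invariant rule ``dimension $p$ gives order $p$'' has to be replaced by ``dimension $p$ generically gives order $p+1$'' (Theorem \ref{thm:generic}). On a non-empty open set of models the additional order is needed even to match covariances, and hence also for Brownian noise (Theorem \ref{thm:cov}). We do not determine the least order in law of every Gaussian model, and for merely continuous coefficients we only show that the two classes differ.

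The closest earlier work outside time series analysis concerns apparent singularities. It is classical that such a singularity of one fixed differential equation can be removed by raising the order to the largest local exponent plus one; see \cite[Section 2]{CKS2016}, and the rest of that paper for extensions. This is the local count behind Theorem \ref{thm:order}. It does not provide integrability at $-\infty$, stability, or uniformity in a small parameter. Skew polynomial rings have long been used for time-varying systems, over Noetherian rings in \cite{K1976} and, with a discrete set of exceptional times, over meromorphic functions in \cite{IM2005}. Our main tool is an identity for the derivatives of the controllability determinant (Proposition \ref{prop:identity}), which we have not seen elsewhere. Its proof borrows from soliton theory the idea of letting the entries of a Wronskian evolve under the heat equation \cite{FN1983}.

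Section \ref{sec2} collects definitions and two lemmas on companion matrices. Single processes are treated in Section \ref{sec3}, locally stationary sequences in Section \ref{sec4} and generic models in Section \ref{sec5}.

\section{Preliminaries}\label{sec2}
We write $A'$ for the transpose of $A$, $\mathbf 1_p$ for the identity matrix and $e_1,\dots,e_m$ for the unit vectors of $\R^m$. The matrix $J$ is given by $Je_i=e_{i+1}$ for $i<m$ and $Je_m=0$. Time derivatives are denoted by a dot or by $\partial$, and $\Wr$ is the Wronskian. Smooth means infinitely differentiable. The space $C_b^\infty$ consists of the smooth functions that are bounded together with each derivative, with the topology of uniform convergence of each derivative. A family of matrices or monic polynomials is \emph{uniformly Hurwitz} if the real parts of all its eigenvalues or zeros are at most $-\mu$ for some $\mu>0$. All L\'evy processes $L$ are real-valued, two-sided and centred, with $0<\Sigma_L=\Var(L(1))<\infty$.

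\subsection{Time-varying state space and CARMA processes}
For a continuous matrix function $A$, let $\Psi_A(t,u)$, $t,u\in\R$, be the transition matrix of $\dot x=Ax$. We call $A$ \emph{uniformly exponentially stable} if $\norm{\Psi_A(t,u)}\le\gamma e^{-\lambda(t-u)}$ for all $t\ge u$ and some $\gamma,\lambda>0$. The following two classes are those of \cite[Section 4.2]{BSS2021}.

\begin{Definition}
A model of dimension $p$ is a triple of continuous functions $A:\R\to\R^{p\times p}$ and $B,C:\R\to\R^p$ such that $f(u)=\Psi_A(0,u)C(u)$ is square integrable on $(-\infty,0]$. Its state space process is
\begin{align*}
Y(t)=B(t)'X(t),\qquad X(t)=\int_{-\infty}^t\Psi_A(t,u)C(u)L(du).
\end{align*}
\end{Definition}

With $h(t)=\Psi_A(t,0)'B(t)$ we have $Y(t)=\int_\R g(t,u)L(du)$, where the kernel is $g(t,u)=h(t)'f(u)$ for $u\le t$ and zero otherwise. The model is \emph{observable} if $\spn\{h(t):t\ge r\}=\R^p$ for every $r$. It is \emph{minimal} if, in addition, the components of $f$ are linearly independent on $\R$. We identify processes that agree almost surely at each time. For a common $L$ this means that their kernels agree.

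\begin{Definition}
A tvCARMA process of order $m\in\N$ is the state space process of a model $(\cA,\cB,e_m)$, where $\cA$ is the companion matrix of continuous functions $a_1,\dots,a_m$, that is,
\begin{align*}
\cA e_i=e_{i-1}-a_{m+1-i}\,e_m,\qquad i=1,\dots,m,\quad e_0=0.
\end{align*}
We put $a_0=1$ and $\varphi(u)=\Psi_\cA(0,u)e_m$, and call $\cV=\{\xi'\varphi:\xi\in\R^m\}$ the input space of $\cA$.
\end{Definition}

The vector $\cB$ contains the moving average coefficients, so all tvCARMA$(m,q)$ processes with $q<m$ are included.

\begin{Lemma}\label{lem:input}
\begin{enumerate}
\item Let $y=\xi'\varphi$ with $\xi\ne0$. For every $u_0$ there are $j<m$ and $c\neq0$ such that $y(u)=c(u-u_0)^j+O(|u-u_0|^{j+1})$. In particular, the zeros of $y$ are isolated and $\dim\cV=m$.
\item If the $a_j$ are smooth, then $\cV$ is the solution space of
\begin{align}\label{eq:adjoint}
\sum_{j=0}^m(-\partial)^{m-j}(a_jy)=0.
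\end{align}
Every $m$-dimensional space of smooth functions whose Wronskian has no zero arises in this way.
\end{enumerate}
\end{Lemma}

\begin{proof}
The vector $v(u)=\Psi_\cA(0,u)'\xi$ never vanishes and satisfies $v_m=y$ and $\dot v=-Jv+ay$, where $a=(a_m,\dots,a_1)'$. Hence
\begin{align*}
y(u)=\sum_{i<m}\frac{(u_0-u)^i}{i!}v_{m-i}(u_0)+\int_{u_0}^ue_m'e^{-J(u-r)}a(r)y(r)\,dr.
\end{align*}
Let $c(u-u_0)^j$ be the lowest non-zero term of the sum. If $y=O(|u-u_0|^i)$, then the integral is $O(|u-u_0|^{i+1})$. Induction over $i\le j$ gives (a).

In components the equation for $v$ reads $v_{i-1}=-\dot v_i+a_{m+1-i}y$ with $v_0=0$. Eliminating the $v_i$ gives \eqref{eq:adjoint}, and both spaces have dimension $m$. Finally, a space whose Wronskian has no zero is the solution space of a monic equation of order $m$ with smooth coefficients. By Leibniz' rule, any such equation can be written as \eqref{eq:adjoint}.
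\end{proof}

\subsection{Controllability matrices and companion forms}
Let $A$ and $C$ be smooth. For $\eps\ge0$ define
\begin{align*}
\nabla=A(t)-\eps\partial,\qquad K_j(t,\eps)=\nabla^jC,\qquad W_m=[K_0\ \cdots\ K_{m-1}],\qquad w=\det W_p.
\end{align*}
For $\eps>0$, the function $f$ and the transition matrix $\Psi$ of the \emph{rescaled model} $(A,B,C)(\eps\,\cdot)$ satisfy
\begin{align}\label{eq:jets}
f^{(j)}(u)=(-1)^j\Psi(0,u)K_j(\eps u,\eps).
\end{align}
Up to the signs of its columns, $W_p(\cdot,1)$ is the controllability matrix used in \cite{BSS2021}. We call $w_0=w(\cdot,0)=\det[C\ \ AC\ \cdots\ A^{p-1}C]$ the \emph{frozen controllability determinant}.

For scalar functions $c$ we have the operator identity
\begin{align}\label{eq:comm}
\nabla c=c\nabla-\eps\dot c.
\end{align}
By this rule alone, any monic operator can be rewritten as
\begin{align}\label{eq:rewrite}
\nabla^m+\sum_{j<m}\alpha_j\nabla^j=\sum_{j=0}^m\nabla^{m-j}a_j,
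\end{align}
where $a_j-\alpha_{m-j}$ is $\eps$ times a polynomial in $\eps$ and the derivatives of the $\alpha_i$.

\begin{Lemma}\label{lem:companion}
Fix $\eps>0$. Let $A$, $C$ and $a_1,\dots,a_m$ be smooth, and consider the identity
\begin{align}\label{eq:annih}
\sum_{j=0}^m\nabla^{m-j}(a_jC)=0.
\end{align}
\begin{enumerate}
\item Define $T=[T_1\ \cdots\ T_m]$ by $T_m=C$ and $T_{i-1}=\nabla T_i+a_{m+1-i}C$. If \eqref{eq:annih} holds, then $\eps\dot T+T\cA=AT$, and $(A,B,C)(\eps\,\cdot)$ and $(\cA,T'B,e_m)(\eps\,\cdot)$ have the same kernel.
\item If $(A,B,C)(\eps\,\cdot)$ is observable and has the same kernel as $(\cA,\cB,e_m)(\eps\,\cdot)$ for some $\cB$, then the components of its function $f$ lie in the input space of $\cA(\eps\,\cdot)$, and \eqref{eq:annih} holds. The first conclusion needs only continuous coefficients.
\end{enumerate}
\end{Lemma}

\begin{proof}
(a) Identity \eqref{eq:annih} says that $T_0=0$. Thus $T\cA e_i=T_{i-1}-a_{m+1-i}C=\nabla T_i$ for all $i$, which is the stated equation. So $T(\eps\,\cdot)$ maps solutions of $\dot x=\cA(\eps\,\cdot)x$ to solutions of $\dot x=A(\eps\,\cdot)x$. Since $Te_m=C$, the kernels agree.

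(b) For every $s$, each $x\in\R^p$ is a linear combination of vectors $h(t_i)$ with $t_i\ge s$. Hence $x'f$ agrees on $(-\infty,s]$ with an element of the input space. By Lemma \ref{lem:input}(a) this element does not depend on $s$. The computation that gives \eqref{eq:jets} turns \eqref{eq:adjoint} into \eqref{eq:annih}.
\end{proof}

\section{Time-varying state space processes as tvCARMA processes}\label{sec3}
In this section $\eps=1$.

\subsection{The least order}
Only those directions of $f$ matter that are still to be observed. We therefore put
\begin{align*}
H_s=\bigcap_{r<s}\spn\{h(t):t\ge r\},\qquad V_s=\big\{x'f|_{(-\infty,s]}:x\in H_s\big\}.
\end{align*}

\begin{Definition}
The index $\kappa$ of a model with smooth $A$ and $C$ is the least $m\in\N$ such that no non-zero function in any of the spaces $V_s$ has a zero of multiplicity at least $m$. If there is no such $m$, then $\kappa=\infty$.
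\end{Definition}

For a minimal model, \eqref{eq:jets} gives
\begin{align}\label{eq:rank}
\kappa=\inf\{m:\Rank W_m(t,1)=p\text{ for all }t\in\R\}.
\end{align}

\begin{Theorem}\label{thm:order}
Let $Y$ be the state space process of a model with smooth $A$ and $C$, and let $m\in\N$. The following are equivalent.
\begin{enumerate}
\item $\kappa\le m$.
\item $Y$ is a tvCARMA process of order $m$ driven by $L$.
\end{enumerate}
In this case $a_1,\dots,a_m$ can be chosen smooth. If the L\'evy measure of $L$ is non-zero and $\Var(Y(t))>0$ for a dense set of $t$, then (a) and (b) are also equivalent to
\begin{enumerate}[start=3]
\item $Y$ has the finite-dimensional distributions of a tvCARMA process of order $m$ driven by some L\'evy process.
\end{enumerate}
\end{Theorem}

For (c) we recover the kernel from the law, by sorting the responses to the jumps of $L$ according to the time at which they begin.

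\begin{Lemma}\label{lem:law}
Assume that $L$ has L\'evy measure $\nu\ne0$, that $\Var(Y(t))>0$ for a dense set of $t$, and that (c) holds for a tvCARMA process with kernel $\tilde g$. Then there is a constant $c$ such that, for all rational $t_1,\dots,t_n$ and real $c_1,\dots,c_n$,
\begin{align}\label{eq:moduli}
\Big|\sum_ic_ig(t_i,u)\Big|=c\,\Big|\sum_ic_i\tilde g(t_i,u)\Big|\qquad\text{for almost all }u.
\end{align}
\end{Lemma}

\begin{proof}
A tilde refers to the tvCARMA process. Put $g_u=(g(t,u))_{t\in\Q}\in\R^\Q$. For $y\in\R^\Q$ let
\begin{align*}
\ell(y)=\sum_ic_iy(t_i),\qquad\tau(y)=\inf\{t\in\Q:y(t)\ne0\}.
\end{align*}
Let $\Lambda$ be the image of $du\,\nu(dx)$ under $(u,x)\mapsto xg_u$. Away from the origin, the finite-dimensional marginals of $\Lambda$ are the L\'evy measures of the corresponding marginals of $Y$ (see \cite{RR1989}). Hence the finite measures $\ell^2\Lambda$ and $\ell^2\tilde\Lambda$ coincide. Taking their images under $\tau$, we obtain for all Borel sets $E$
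\begin{align}\label{eq:onset}
\varsigma^2\int_{\{u:\,\tau(g_u)\in E\}}\ell(g_u)^2du=\tilde\varsigma^2\int_{\{u:\,\tau(\tilde g_u)\in E\}}\ell(\tilde g_u)^2du,
\end{align}
where $\varsigma^2=\int x^2\nu(dx)>0$.

We claim that $\tau(\tilde g_u)=u$ for all but countably many $u$. The variance function is continuous, so it is positive on an open dense set. If $\tau(\tilde g_u)>u$, there is thus a rational $q>u$ with $\Var(\tilde Y(q))>0$ and $\tilde g(q,u)=0$. On $(-\infty,q]$ the function $\tilde g(q,\cdot)$ is a non-zero element of $\cV$, so it has countably many zeros there. This proves the claim. The right side of \eqref{eq:onset} is therefore $\tilde\varsigma^2\int_E\ell(\tilde g_u)^2du$.

Now suppose that $u<\tau(g_u)<\infty$, and choose a rational $q$ between these numbers. The vector $f(u)$ is orthogonal to $h([q,s])$ for $s<\tau(g_u)$, but not for $s>\tau(g_u)$. So $\tau(g_u)$ is one of the at most $p$ jump points of $s\mapsto\dim\spn h([q,s])$. Consequently there is a countable set $D$ with $\tau(g_u)\in\{u,\infty\}\cup D$ for all $u$.

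Taking $E=D$ in \eqref{eq:onset} shows that $\ell(g_u)=0$ for almost all $u$ with $\tau(g_u)\in D$. Also $\ell(g_u)=0$ if $\tau(g_u)=\infty$. So the left side of \eqref{eq:onset} is $\varsigma^2\int_E\ell(g_u)^2du$, and \eqref{eq:moduli} holds with $c=\tilde\varsigma/\varsigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Clearly (b) implies (c), and it implies \eqref{eq:moduli} with $c=1$. We first show that \eqref{eq:moduli} implies (a). Let $x\in H_s$. For $r<s$ we can write $x=\sum c_ih(t_i)$ with rational $t_i\ge r$. So $|x'f|=|y_r|$ on $(-\infty,r]$ for some $y_r\in\cV$. The supremum over $[s-2,s-1]$ is a norm on $\cV$, so $y_r$ converges to some $y\in\cV$ along a sequence $r\uparrow s$. Then $|x'f|=|y|$ on $(-\infty,s]$, and Lemma \ref{lem:input}(a) gives $\kappa\le m$.

It remains to deduce (b) from (a).

\emph{Step 1: a differential equation for the kernel.} We construct $P=\partial^m+\sum_{j<m}\alpha_j\partial^j$ with smooth coefficients such that
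\begin{align}\label{eq:Pf}
x'(Pf)(u)=0\qquad\text{for all }u\in\R,\ x\in H_u.
\end{align}
This condition is affine in $\alpha(u)$. By a partition of unity it suffices to work near a point $u_0$.

The spaces $H_u$ are non-increasing and left-continuous. Near $u_0$ we thus have $H_u=H$ for $u\le u_0$ and $H_u=H^+\subset H$ for $u>u_0$. Let $\mathcal N$ consist of those $x\in H$ for which $x'f$ vanishes at $u_0$ with multiplicity at least $m$. By (a), $x'f$ vanishes on $(-\infty,u_0]$ if $x\in\mathcal N$, and in a full neighbourhood of $u_0$ if $x\in\mathcal N\cap H^+$.

Choose a complement of $\mathcal N\cap H^+$ in $H^+$ and extend it to a complement $G$ of $\mathcal N$ in $H$. For $u$ near $u_0$ the map $x\mapsto(x'f^{(j)}(u))_{j<m}$ is injective on $G$. The linear equations $x'Pf=0$, $x\in G$, therefore have a smooth solution $\alpha$ near $u_0$. As $H=G+\mathcal N$ and $H^+\subset G+(\mathcal N\cap H^+)$, this solution satisfies \eqref{eq:Pf}.

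For $x\in\bigcup_sH_s$ let $y_x$ be the solution of $Py=0$ on $\R$ that agrees with $x'f$ near $-\infty$. Since $h(t)\in H_u$ for $u\le t$, we have $g(t,\cdot)=y_{h(t)}$ on $(-\infty,t]$. The $y_x$ form a space $V\subset\ker P$ of dimension $d\le m$, whose elements are square integrable at $-\infty$.

\emph{Step 2: integrability of the remaining solutions.} We embed $V$ in an $m$-dimensional space of smooth functions that are square integrable at $-\infty$ and whose Wronskian has no zero. For $d=m$ there is nothing to do, and for $d=0$ we take $e^u,\dots,e^{mu}$. Otherwise let the components of $\phi:\R\to\R^d$ be a basis of $V$, and let those of $y:\R\to\R^{m-d}$ complete it to a basis of $\ker P$.

The open set $O=\{\Wr(\phi)\ne0\}$ is dense. Indeed, functions whose Wronskian vanishes on an interval are linearly dependent on a subinterval, which is impossible for independent elements of $\ker P$. On $O$ let $P_0$ be the monic operator of order $d$ that annihilates $\phi$, and define the matrix $\Gamma$ by $y^{(j)}=\Gamma\phi^{(j)}$ for $j<d$. Differentiation gives
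\begin{align}\label{eq:Gamma}
\dot\Gamma\phi^{(j)}=0\quad(j<d-1),\qquad\dot\Gamma\phi^{(d-1)}=y^{(d)}-\Gamma\phi^{(d)}=P_0y.
\end{align}
Choose non-zero smooth functions $\zeta_n\ge0$ with compact support in $O\cap(-n-1,-n)$, $n\in\N$. For $\eta_n>0$ put
\begin{align*}
\zeta=\sum_n\eta_n\zeta_n,\qquad\theta(u)=\int_{-\infty}^u\zeta,\qquad\Xi(u)=\int_{-\infty}^u\zeta\,\Gamma,\qquad\tilde y=\theta y-\Xi\phi.
\end{align*}
The contribution of $\zeta_n$ to $\tilde y$ is $\eta_n$ times a continuous function vanishing on $(-\infty,-n-1]$. If the $\eta_n$ are small enough, the integrals therefore converge and $\tilde y$ is square integrable at $-\infty$. Moreover $\tilde y$ is smooth and $\theta>0$ everywhere.

On $O$ we have $\tilde y=\tilde\Gamma\phi$, where $\tilde\Gamma=\theta\Gamma-\Xi$ has derivative $\theta\dot\Gamma$. By \eqref{eq:Gamma}, $\tilde y^{(j)}=\tilde\Gamma\phi^{(j)}$ for $j<d$ and $P_0\tilde y=\theta P_0y$. Row operations give $\Wr(\phi,y)=\Wr(\phi)\Wr(P_0y)$, and likewise for $\tilde y$. Hence
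\begin{align*}
\Wr(\phi,\tilde y)=\Wr(\phi)\Wr(\theta P_0y)=\theta^{m-d}\Wr(\phi,y)
\end{align*}
on $O$. By continuity the outer terms agree on $\R$, so $\Wr(\phi,\tilde y)$ has no zero.

\emph{Step 3: the representation.} By Lemma \ref{lem:input}(b), the space from Step 2 is the input space of a smooth companion matrix $\cA$. In particular $\varphi$ is square integrable at $-\infty$. There is a linear map $S$ with $y_x=(Sx)'\varphi$. For $\cB(t)=\Psi_\cA(0,t)'Sh(t)$, the model $(\cA,\cB,e_m)$ has kernel $g$.
\end{proof}

\begin{Remark}\label{rem:examples}
\begin{enumerate}
\item Let $p=1$, $A=-1$, $B=1$, and let $C\not\equiv0$ be bounded and continuous. If $C$ is not continuously differentiable, Lemma \ref{lem:companion}(b) excludes a representation driven by $L$ of any order, since $\varphi$ is continuously differentiable. For smooth $C$, the number $\kappa-1$ is the supremum of the multiplicities of the zeros of $C$. Thus $\kappa=\infty$ for $C(t)=\prod_{n\ge1}\tanh^{2n}(t-n)$. This function is analytic and bounded in the strip $|\mathrm{Im}\,t|<\pi/4$, and so belongs to $C_b^\infty$.
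\item Jumps are needed for (c). The minimal time-invariant model with transfer function $(1-z)/((1+z)(2+z))$ has $\kappa=2$, but for Brownian noise it has the law of a CAR(1) process.
\end{enumerate}
\end{Remark}

\subsection{Uniform exponential stability}
The additional state variables can be stabilized by treating the freedom in the autoregressive coefficients as an observer gain. We use the standard gain built from a weighted Gramian, cf.\ \cite[Chapter 15]{R1996}.

\begin{Theorem}\label{thm:stable}
Let $A,B,C\in C_b^\infty$, let $A$ be uniformly exponentially stable, and assume that $\inf_t\det(W_mW_m')(t,1)>0$. Then $Y$ is a tvCARMA process of order $m$ driven by $L$, with $\cA,\cB\in C_b^\infty$ and $\cA$ uniformly exponentially stable.
\end{Theorem}

\begin{proof}
Write $W=W_m(\cdot,1)$, $W^+=W'(WW')^{-1}$ and $\Pi=\mathbf 1_m-W^+W$. Solve $\dot U=(\dot\Pi\Pi-\Pi\dot\Pi)U$, starting from an orthonormal basis of $\ker W(0)$. The generator is skew-symmetric and transports the range of $\Pi$. So the columns of $U(t)$ are an orthonormal basis of $\ker W(t)$, and $U\in C_b^\infty$.

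For any $\beta\in C_b^\infty$, the vector $\alpha=\alpha^0+U\beta$ with $\alpha^0=-W^+K_m$ solves $K_m+W\alpha=0$. Put $F=J-\alpha e_m'$. Then $WF=[K_1\ \cdots\ K_m]=AW-\dot W$. In the coordinates $x=WZ$ and $z=U'Z$, for which $Z=W^+x+Uz$, the system $\dot Z=FZ$ becomes
\begin{align}\label{eq:triangular}
\dot x=Ax,\qquad\dot z=(G-\beta c')z+Ex.
\end{align}
Here $c=U'e_m$ and $G$ lie in $C_b^\infty$ and do not depend on $\beta$, and $E$ is bounded. If $m=p$, there is no $z$ and no $\beta$ to choose.

If $\dot z=Gz$, then $Z=Uz$ solves $\dot Z=JZ-\alpha^0c'z$ and $e_m'Z=c'z$. Hence
\begin{align*}
e_m'e^{J(v-t)}Z(t)=(c'z)(v)+\int_t^ve_m'e^{J(v-r)}\alpha^0(r)(c'z)(r)\,dr.
\end{align*}
The left side is a polynomial in $v-t$ whose coefficients are, up to factorials, the entries of $Z(t)$. It follows that $\norm{z(t)}^2\le\gamma\int_{t-1}^t(c'z)^2dv$ with $\gamma$ independent of $t$. For $\lambda>\sup\norm G$, the matrix
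\begin{align*}
S(t)=\int_{-\infty}^te^{-2\lambda(t-v)}\Psi_G(v,t)'c(v)c(v)'\Psi_G(v,t)\,dv
\end{align*}
is therefore bounded and uniformly positive definite. It satisfies $\dot S=cc'-2\lambda S-G'S-SG$, so $\beta=S^{-1}c$ belongs to $C_b^\infty$. Along the solutions of $\dot z=(G-\beta c')z$ we get $\partial(z'Sz)=-2\lambda z'Sz-(c'z)^2$. Both diagonal blocks of \eqref{eq:triangular} are now uniformly exponentially stable, and hence so is $F$.

Define $a_j\in C_b^\infty$ from $\alpha=(\alpha_0,\dots,\alpha_{m-1})'$ by \eqref{eq:rewrite}. Lemma \ref{lem:companion}(a) gives a companion model with kernel $g$ and coefficients in $C_b^\infty$. That lemma also applies, with the same $a_j$, to the pair $(F,e_1)$, for which $K_j=e_{j+1}$ for $j<m$ and $K_m=-\alpha$. The resulting matrix $T$ is bounded, and $T_{m-j}-e_{j+1}\in\spn\{e_1,\dots,e_j\}$. Thus $\det T=\pm1$ and $T^{-1}$ is bounded. Since $\Psi_\cA(t,u)=T(t)^{-1}\Psi_F(t,u)T(u)$, the matrix $\cA$ is uniformly exponentially stable.
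\end{proof}

\section{Locally stationary sequences of state space processes}\label{sec4}
Let $\cR$ be the ring of functions $c(t,\eps)$ that lie in $C_b^\infty(\R\times[0,\eps_0])$ for some $\eps_0>0$. Two functions are identified if they agree for small $\eps$. An element $c$ is invertible if $\inf_t|c(t,0)|>0$, and it lies in $\eps\cR$ if $c(\cdot,0)=0$.

If a matrix $F$ has entries in $\cR$ and $F(\cdot,0)$ is uniformly Hurwitz, then $F(\eps\,\cdot,\eps)$ is uniformly exponentially stable for small $\eps$, with constants independent of $\eps$. Indeed, if $Q(t)$ solves $F(t,0)'Q+QF(t,0)=-\mathbf 1$, then $x'Q(\eps s)x$ is a Lyapunov function (cf.\ \cite[Theorem 8.7]{R1996}). Throughout this section we assume
\begin{itemize}
\item[$(C1)$] $A,B,C\in C_b^\infty$ and $A$ is uniformly Hurwitz.
\end{itemize}
Let $Y^\eps$ be the state space process of $(A,B,C)(\eps\,\cdot)$. Then $Y_N(t)=Y^{1/N}(Nt)$, for large $N$, is the locally stationary sequence of \cite[Section 4.3]{BSS2021}.

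\begin{Definition}\label{def:seq}
We call $\{Y_N\}$ a locally stationary tvCARMA sequence of order $m$ if there are an $m\times m$ companion matrix $\cA$ and a vector $\cB$ with entries in $\cR$ such that
\begin{enumerate}
\item $\cA(\cdot,0)$ is uniformly Hurwitz and
\item for $\eps=1/N$ and all large $N$, $Y^\eps$ is the tvCARMA process driven by $L$ with coefficients $\cA(\eps\,\cdot,\eps)$ and $\cB(\eps\,\cdot,\eps)$.
\end{enumerate}
\end{Definition}

\begin{Remark}
A dependence of the coefficients on $1/N$ has to be allowed. Suppose that the rescaled models are observable and that the $a_j$ do not depend on $\eps$. Then the left side of \eqref{eq:annih} is a polynomial in $\eps$ with infinitely many zeros. Its coefficient of $\eps^m$ is $(-1)^mC^{(m)}$, so the bounded function $C$ must be constant.
\end{Remark}

For an integer $k\ge0$ we consider the condition
\begin{itemize}
\item[$(C2)$] $\inf_{t\in\R}\sum_{j=0}^k|w_0^{(j)}(t)|>0$.
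\end{itemize}

\begin{Theorem}\label{thm:seq}
Assume $(C1)$.
\begin{enumerate}
\item If $(C2)$ holds, then $\{Y_N\}$ is a locally stationary tvCARMA sequence of order $p+k$.
\item If $A$ and $C$ are real analytic and have a common period, then $\{Y_N\}$ is a locally stationary tvCARMA sequence of some finite order.
\item For all $p\ge1$ and $k\ge0$ there is an analytic periodic model satisfying $(C1)$ and $(C2)$ for which no order below $p+k$ is possible.
\end{enumerate}
\end{Theorem}

By Remark \ref{rem:examples}(a), periodicity cannot simply be dropped in (b). Note also that $w_0(t_0)=0$ forces $\Rank W_m(t_0,0)<p$ for every $m$, by the Cayley--Hamilton theorem. The right inverse $W^+$ used for Theorem \ref{thm:stable} is then unbounded as $N\to\infty$, so a different argument is needed.

\subsection{An identity for the controllability determinant}

\begin{Proposition}\label{prop:identity}
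For every $j\ge0$ there are polynomials $c_{j,i}$ in $\eps$ and in the entries of $A$, $C$ and their derivatives such that, for all smooth $A$ and $C$,
\begin{align}\label{eq:identity}
(\partial^jw)\,K_{p+j}+\sum_{i<p+j}c_{j,i}K_i=0.
\end{align}
\end{Proposition}

\begin{proof}
We regard $\eps$ and the entries of $A^{(n)}$ and $C^{(n)}$, $n\ge0$, as independent indeterminates. They generate a real polynomial ring $\mathbb D$, on which $\partial$ is a derivation. Let $\delta$ be the unique derivation of $\mathbb D$ that commutes with $\partial$ and satisfies
\begin{align*}
\delta\eps=0,\qquad\delta A=\partial(A^2),\qquad\delta C=\dot AC+2A\dot C-\eps\ddot C.
\end{align*}
On $\mathbb D^p$ define $\widetilde\nabla=A^2-\eps\delta$. Direct computation gives
\begin{align*}
\widetilde\nabla\nabla-\nabla\widetilde\nabla=\eps\big(\partial(A^2)-\delta A\big)=0,\qquad
\nabla^2C=A^2C-\eps\big(\dot AC+2A\dot C-\eps\ddot C\big)=\widetilde\nabla C.
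\end{align*}
Therefore $\widetilde\nabla K_i=K_{i+2}$ for all $i$. For $c\in\mathbb D$ it follows that
\begin{align*}
\widetilde\nabla(cK_i)=cK_{i+2}-\eps(\delta c)K_i,\qquad
\nabla^2(cK_i)=cK_{i+2}-2\eps\dot cK_{i+1}+\eps^2\ddot cK_i.
\end{align*}
Suppose that $\sum_{i\le n}c_iK_i=0$ in $\mathbb D^p$. Apply $\widetilde\nabla-\nabla^2$ and cancel the factor $2\eps$. This yields
\begin{align*}
\sum_{i\le n}\Big(\dot c_iK_{i+1}-\tfrac12(\delta c_i+\eps\ddot c_i)K_i\Big)=0,
\end{align*}
a relation among $K_0,\dots,K_{n+1}$ in which $K_{n+1}$ has the coefficient $\dot c_n$. Cramer's rule $wK_p=W_p\operatorname{adj}(W_p)K_p$ is the case $j=0$ of \eqref{eq:identity}. The claim follows by induction.
\end{proof}

\subsection{Stable annihilators}
An \emph{operator} is a formal expression $P=\sum_jc_j\nabla^j$ with $c_j\in\cR$. Operators are multiplied according to \eqref{eq:comm} and act on $\cR^p$. The \emph{symbol} $\sigma(P)=\sum_jc_j(t,0)z^j$ defines a ring homomorphism onto $C_b^\infty[z]$. We call $P$ an \emph{annihilator} if $PC=0$. The symbols of the annihilators form an ideal $\mathcal I$ of $C_b^\infty[z]$.

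By \eqref{eq:rewrite} and Lemma \ref{lem:companion}(a), a monic annihilator of order $m$ with uniformly Hurwitz symbol makes $\{Y_N\}$ a locally stationary tvCARMA sequence of order $m$. Its symbol is the characteristic polynomial of $\cA(t,0)$.

The next lemma shows that order and stability can be obtained separately. It uses the spectral factorization familiar from stationary Kalman filtering.

\begin{Lemma}\label{lem:hurwitz}
Suppose that there is a monic annihilator $P$ of order $m$, and that $\mathcal I$ contains a monic uniformly Hurwitz polynomial $\omega$ of any degree. Then there is a monic annihilator of order $m$ with uniformly Hurwitz symbol.
\end{Lemma}

\begin{proof}
Let $\pi=\sigma(P)$, and let $\rho\in\mathcal I$ be the remainder of $\omega$ on division by $\pi$. The even polynomial
\begin{align*}
\Phi(z)=\pi(z)\pi(-z)+\rho(z)\rho(-z)
\end{align*}
belongs to $\mathcal I$ and has leading term $(-1)^mz^{2m}$. On the imaginary axis it equals $|\pi|^2+|\rho|^2$. This is positive, because a common zero of $\pi$ and $\rho$ is a zero of $\omega$. Hence $\Phi(z)=\tilde\pi(z)\tilde\pi(-z)$ for a unique monic $\tilde\pi$ of degree $m$ with all zeros in the open left half-plane. The polynomials $\tilde\pi(-z)$ and $\omega(z)$ are coprime, so
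\begin{align*}
r_1(z)\tilde\pi(-z)+r_2(z)\omega(z)=1
\end{align*}
for unique $r_1,r_2$ with $\deg r_1<\deg\omega$ and $\deg r_2<m$.

The coefficients of $\tilde\pi$, $r_1$ and $r_2$ are smooth functions of those of $(\pi,\omega)$ on the open set where $\omega$ is Hurwitz. As $t$ varies, $(\pi,\omega)$ stays in a compact subset of this set. So the three polynomials lie in $C_b^\infty[z]$, and $\tilde\pi$ is uniformly Hurwitz. Moreover $\tilde\pi=r_1\Phi+r_2\tilde\pi\omega\in\mathcal I$.

Take an annihilator with symbol $\tilde\pi$. Since $P$ is monic, it can be written as $QP+R$ with $R$ of order less than $m$. Then $RC=0$ and $\tilde\pi=\sigma(Q)\pi+\sigma(R)$, which forces $\sigma(Q)=1$. Thus $P+R$ is a monic annihilator of order $m$ with symbol $\tilde\pi$.
\end{proof}

Let $\chi=\det(z\mathbf 1_p-A(t))=\sum_i\chi_i(t)z^i$ and $\chi(\nabla)=\sum_i\chi_i\nabla^i$. By the Cayley--Hamilton theorem,
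\begin{align}\label{eq:CH}
\chi(\nabla)\cR^p\subset\eps\cR^p.
\end{align}
We also put $M_m=\sum_{j<m}\cR K_j$ and $M=\bigcup_mM_m$.

\begin{Lemma}\label{lem:chi}
Under $(C1)$ and $(C2)$ we have $\eps^k\cR^p\subset M$ and $\chi^{k+1}\in\mathcal I$.
\end{Lemma}

\begin{proof}
The ideal $\mathfrak a=\{c\in\cR:c\cR^p\subset M\}$ contains $w$, by Cramer's rule. It is invariant under $\eps\partial$, since $\eps\dot cv=c\nabla v-\nabla(cv)$ and $\nabla M\subset M$. So it contains $\eps^k\sum_{j\le k}(\partial^jw)^2$. By $(C2)$ the sum is invertible in $\cR$, whence $\eps^k\in\mathfrak a$.

Now \eqref{eq:CH} gives $\chi(\nabla)^{k+1}C\in\eps^{k+1}\cR^p\subset\eps M$. So $\chi(\nabla)^{k+1}-\eps Q$ is an annihilator for some operator $Q$, and its symbol is $\chi^{k+1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:seq}]
(a) Let $P_j$ be the annihilator given by \eqref{eq:identity}. By $(C2)$,
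\begin{align*}
P=\Big(\sum_{j=0}^k(\partial^jw)^2\Big)^{-1}\sum_{j=0}^k(\partial^jw)\,\nabla^{k-j}P_j
\end{align*}
has coefficients in $\cR$. It is a monic annihilator of order $p+k$. Lemmas \ref{lem:chi} and \ref{lem:hurwitz} replace it by one with uniformly Hurwitz symbol.

(b) Fix $t_0$, and let $\mathcal O$ be the Noetherian ring of real convergent power series in $(t-t_0,\eps)$. The module $\mathcal M=\sum_j\mathcal OK_j\subset\mathcal O^p$ is generated by finitely many of the $K_j$. By the Artin--Rees lemma \cite[Chapter 10]{AM1969}, $\mathcal M\cap\eps^s\mathcal O^p\subset\eps\mathcal M$ for all large $s$. As in \eqref{eq:CH}, the vector $\chi(\nabla)^sC$ lies in this intersection. For large $s$ we thus have
\begin{align}\label{eq:AR}
\chi(\nabla)^sC=\eps\sum_{j<ps}c_jK_j
\end{align}
near $(t_0,0)$, with analytic $c_j$. Applying $\chi(\nabla)$ gives an identity of the same form for $s+1$ on the same neighbourhood.

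Finitely many such neighbourhoods cover one period. A periodic partition of unity in $t$ gives \eqref{eq:AR} with a single $s$ and with $c_j\in\cR$. This is a monic annihilator with the uniformly Hurwitz symbol $\chi^s$.

(c) Take $A=\operatorname{diag}(-1,\dots,-p)$, $B=(1,\dots,1)'$ and $C(t)=(\sin^kt,1,\dots,1)'$. Then $w_0$ is a non-zero multiple of $\sin^kt$, so $(C2)$ holds. The rescaled models are observable, with $f(u)=(e^u\sin^k(\eps u),e^{2u},\dots,e^{pu})'$. Given a representation of order $m$, Lemmas \ref{lem:companion}(b) and \ref{lem:input}(b) show that these components solve
\begin{align*}
\sum_{j=0}^m(-\partial_u)^{m-j}\big(a_j(\eps u,\eps)y(u)\big)=0
\end{align*}
for $\eps=1/N$. Multiply the first component by $\eps^{-k}$ and let $N\to\infty$. We find that $u^ke^u,e^{2u},\dots,e^{pu}$ solve an equation of order $m$ with constant coefficients. Then so do $e^u,\dots,u^{k-1}e^u$, and hence $m\ge p+k$.
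\end{proof}

The same tools determine the least order of an individual sequence.

\begin{Corollary}
Assume $(C1)$ and $(C2)$, and let the rescaled models be observable for large $N$. Then $\{Y_N\}$ is a locally stationary tvCARMA sequence of order $m$ if and only if $K_m\in M_m$.
\end{Corollary}

\begin{proof}
Sufficiency follows from Lemmas \ref{lem:hurwitz} and \ref{lem:chi}. Conversely, Lemma \ref{lem:companion}(b) gives a monic operator $P$ of order $m$ such that $PC$ vanishes at $\eps=1/N$ for all large $N$. All $\eps$-derivatives of $PC$ then vanish at $\eps=0$, so $PC\in\eps^{k+1}\cR^p\subset\eps M$. Hence $M_m+\eps M$ is invariant under $\nabla$, and therefore equals $M$. By the proof of Theorem \ref{thm:seq}(a), $M=M_{p+k}$ is finitely generated. All elements of $1+\eps\cR$ are invertible, so Nakayama's lemma gives $M=M_m$.
\end{proof}

\begin{Remark}
\begin{enumerate}
\item Consider the sum of two CAR(1) processes with crossing rates, given by $A=\operatorname{diag}(-2-\sin t,-2+\sin t)$ and $B=C=(1,1)'$. Here $w=2\sin t$ for every $\eps$, so by \eqref{eq:rank} no $Y^{1/N}$ has a representation of order two driven by $L$. A stable representation of order three comes from the annihilator
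\begin{align*}
(\nabla+2)^3-(\sin^2t-\eps^2)(\nabla+2)+3\eps\sin t\cos t.
\end{align*}
\item At $\eps=0$, Lemma \ref{lem:companion}(a) gives $T\cA=AT$ by continuity. So the frozen CARMA model has the transfer function $B'(z\mathbf 1_p-A)^{-1}C$. The additional autoregressive roots cancel in the limit and cannot be seen in the time-varying spectral density.
\end{enumerate}
\end{Remark}

\section{The order of a generic model}\label{sec5}
In this section we fix $p$ and regard $(A,B,C)$ as a point of $C_b^\infty$. The triples with uniformly exponentially stable $A$ form an open set, and so do those with uniformly Hurwitz $A$.

\begin{Theorem}\label{thm:generic}
There is an open and dense set $\mathcal G_p\subset C_b^\infty$ such that the following holds for all $(A,B,C)\in\mathcal G_p$.
\begin{enumerate}
\item If $A$ is uniformly exponentially stable, then $Y$ is a uniformly exponentially stable tvCARMA process of order $p+1$ with coefficients in $C_b^\infty$. The least order of a representation driven by $L$ is $p$ if $w(\cdot,1)$ has no zero, and $p+1$ otherwise.
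\item If $A$ is uniformly Hurwitz, then $\{Y_N\}$ is a locally stationary tvCARMA sequence of order $p+1$. Its least order is $p$ if $w_0$ has no zero, and $p+1$ otherwise.
\end{enumerate}
\end{Theorem}

We need a transversality statement that is uniform over the real line. The perturbation in two rounds used for it is a simple instance of a device from \cite{Do1996}.

\begin{Lemma}\label{lem:trans}
Let $\Delta$ be a non-constant squarefree real polynomial in the entries of $\theta,\dot\theta,\dots,\theta^{(n)}$, where $\theta$ takes values in $\R^d$. The functions $\theta\in C_b^\infty$ along which $\inf_t(|\Delta|+|\partial\Delta|)>0$ form an open and dense set.
\end{Lemma}

\begin{proof}
Openness is clear. Let $q$ be an irreducible factor of $\Delta$, and let $\theta_i^{(r)}$ be a variable of highest order in $q$. The coefficient of $\theta_i^{(r+1)}$ in $\partial q$ is a non-zero partial derivative of $q$. So $q$ does not divide $\partial q$. As $\Delta$ is squarefree, $\Delta$ and $\partial\Delta$ are coprime. Their common zero set $\Sigma$ in the space of $(n+1)$-jets is therefore a finite union of manifolds of codimension at least two.

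Let $\mathcal P$ be the space of $\R^d$-valued polynomials of degree at most $n+1$. For smooth $\theta$, consider those $v\in\mathcal P$ for which the jet of $\theta+v$ meets $\Sigma$ at some $t\in[0,1]$. They form a smooth image of $[0,1]\times\Sigma$, and hence a null set.

Now let $\theta\in C_b^\infty$ and $\eta>0$. The translates $\theta(\cdot+i)$, $i\in\Z$, have compact closure in $C^\infty([0,1])$. For each element of the closure, adding a suitable $v\in\mathcal P$ with $\norm v<\eta$ makes $|\Delta|+|\partial\Delta|$ positive on $[0,1]$. The same $v$ gives a positive lower bound for all nearby elements. By compactness there are $\gamma>0$ and $v_i\in\mathcal P$ with $\norm{v_i}<\eta$ such that $|\Delta|+|\partial\Delta|\ge\gamma$ along $\theta+v_i(\cdot-i)$ on $[i,i+1]$.

Let $\zeta$ be smooth, equal to one near $[0,1]$ and supported in $(-1/2,3/2)$. Adding $\sum_{i\text{ even}}(\zeta v_i)(\cdot-i)$ to $\theta$ gives the bound $\gamma$ on all intervals $[i,i+1]$ with even $i$. Repeat the construction for the new function and odd $i$, with $\eta$ so small that the bound $\gamma/2$ survives on the even intervals. Both perturbations can be made arbitrarily small in $C_b^\infty$.
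\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:generic}]
Let $\tilde w$ be the determinant $w$ formed for the pair $(-A',B)$. Up to a non-zero factor, $\tilde w(\eps\,\cdot,\eps)$ is the Wronskian of the function $h$ of the rescaled model. Let $\mathcal G_p$ be the set on which $\inf_t(|\Delta|+|\partial\Delta|)>0$ for each of the four choices $\Delta=w(\cdot,0)$, $w(\cdot,1)$, $\tilde w(\cdot,0)$, $\tilde w(\cdot,1)$.

By Lemma \ref{lem:trans}, $\mathcal G_p$ is open and dense once we know that $w(\cdot,1)$ and $w_0$ are squarefree polynomials. For $\eps=1$, replacing $C,\dots,C^{(p-1)}$ by $K_0,\dots,K_{p-1}$ is an invertible polynomial change of variables. It turns $w$ into the determinant of a matrix of indeterminates, which is irreducible.

Next suppose that $q^2$ divides $w_0(A,C)$. If $A$ has distinct eigenvalues, then $w_0(A,\cdot)$ is a product of $p$ independent complex linear forms. So $q$ does not depend on $C$. Changing the $j$-th row of $A$ changes each $A^ie_j$ by a linear combination of $e_j,\dots,A^{i-1}e_j$. The non-zero polynomial $w_0(A,e_j)$ therefore does not involve that row, and neither does $q$. As $j$ is arbitrary, $q$ is constant.

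(a) From $\dot K_j=AK_j-K_{j+1}$ we get $\dot w=\tr(A)w-\det[K_0\ \cdots\ K_{p-2}\ K_p]$ at $\eps=1$. The Cauchy--Binet formula then gives $\inf_t\det(W_{p+1}W_{p+1}')(t,1)>0$, and Theorem \ref{thm:stable} applies. The Wronskians of $f$ and $h$ have only isolated zeros, so the model is minimal. The least order follows from Theorem \ref{thm:order} and \eqref{eq:rank}.

(b) Theorem \ref{thm:seq}(a) applies with $k=1$. If $w_0$ has no zero, it also applies with $k=0$. Indeed, $\ddot w_0$ is bounded and $\inf(|w_0|+|\dot w_0|)>0$, so a sufficiently small value of $|w_0|$ would force a zero nearby.

For small $\eps$ the functions $w(\cdot,\eps)$ and $\tilde w(\cdot,\eps)$ have only simple zeros. So the rescaled model is minimal and has index at least $p$. If $w_0$ has a zero, it changes sign there. Then $w(\cdot,\eps)$ has a zero for all small $\eps$, and the index is at least $p+1$.
\end{proof}

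Remark \ref{rem:examples}(b) leaves the possibility that, for Brownian noise, another kernel with the same covariance function always restores order $p$. This is not the case.

\begin{Theorem}\label{thm:cov}
For every $p\in\N$ there is a non-empty open set $\mathcal U_p\subset C_b^\infty$ of triples satisfying $(C1)$ with the following property. For every $N\in\N$ the matrix $A(\cdot/N)$ is uniformly exponentially stable, and no tvCARMA process of order at most $p$, driven by any L\'evy process, has the covariance function of $Y^{1/N}$.
\end{Theorem}

We choose models whose state is determined both by the past and by the future of $Y$. As is well known in stochastic realization theory \cite{LP2015}, such a state is contained in the state of every other realization.

\begin{proof}
\emph{Step 1: the models.} Let $p\ge2$ and $A^0=\operatorname{diag}(-1,\dots,-p)$. Each of the functions
\begin{align*}
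\frac{(z+1/2)^{p-1}}{(z+1)\cdots(z+p)}\qquad\text{and}\qquad\frac{(z-1/2)^{p-1}}{(z+1)\cdots(z+p)}
\end{align*}
has $p$ non-zero residues with sum one. So each equals $B'(z\mathbf 1_p-A^0)^{-1}C$ for vectors with $B'C=1$, where the signs of the entries of $C$ can be chosen freely.

The manifold $\{(B,C):B'C=1\}$ is connected. We can thus choose smooth $B^0,C^0$ with $(B^0)'C^0\equiv1$ that are constant for $t\le-1$ and for $t\ge1$. We let them realize the first function on the left and the second on the right, with opposite signs of $\prod_iC_i^0$. For $p=1$ we take $A^0=-1$, $B^0=1$ and a smooth $C^0$ equal to the sign of $t$ for $|t|\ge1$.

Let $\mathcal U_p$ be a small open neighbourhood of $(A^0,B^0,C^0)$. On it, $A+A'\le-\mathbf 1_p$, which gives the stability claims. For all $\eps\in[0,1]$ the function $w(\cdot,\eps)$ has no zero for $|t|\ge2$ and has opposite signs on these two half-lines. So it has a zero.

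From now on we fix $N$, and $A,B,C,X,Y,f$ refer to the rescaled model. Rescaling does not increase the derivatives of the coefficients, so $\mathcal U_p$ will not depend on $N$.

\emph{Step 2: past and future.} Let $\mathcal L_s^-$ and $\mathcal L_s^+$ be the closed spans in $L^2$ of $Y(r)$ for $r\le s$ and for $r\ge s$. We claim that the components of $X(s)$ lie in $\mathcal L_s^-\cap\mathcal L_s^+$. For $p=1$ this is clear, since $X=Y/B$.

For $p\ge2$ put $\Pi=\mathbf 1_p-CB'/(B'C)$ and $\xi=\Pi X=X-CY/(B'C)$. Since $\Pi C=0$, the process $\xi$ is continuously differentiable in mean square, with $\dot\xi=(\dot\Pi+\Pi A)X$. Since $B'\xi=0$, we have for both signs
\begin{align*}
\dot\xi=F_\pm\xi+bY,\qquad F_\pm=\dot\Pi+\Pi A\pm CB',
\end{align*}
with a bounded function $b$. For constant coefficients with $B'C=1$ we have $F_\pm=A-CB'(A\mp\mathbf 1_p)$, and hence
\begin{align*}
\det(z\mathbf 1_p-F_\pm)=(z\mp1)\det(z\mathbf 1_p-A)\,B'(z\mathbf 1_p-A)^{-1}C.
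\end{align*}
So $F_-$ is uniformly close to a constant Hurwitz matrix for $s\le-N$, and the same is true of $-F_+$ for $s\ge N$. If $\mathcal U_p$ is small enough, then $\Psi_{F_\pm}(s,r)\to0$ as $r\to\pm\infty$. As $\xi$ is bounded in $L^2$, variation of constants gives
\begin{align*}
\xi(s)=\lim_{r\to\pm\infty}\int_r^s\Psi_{F_\pm}(s,v)b(v)Y(v)\,dv,
\end{align*}
which proves the claim.

\emph{Step 3: comparison.} Suppose that a tvCARMA process $\tilde Y$ of order $m\le p$, driven by $\tilde L$, has the covariance function of $Y$. Then $Y(r)\mapsto\tilde Y(r)$ extends to a linear isometry $\iota$. Put
\begin{align*}
Z(s)=\int_{-\infty}^sf(u)L(du)=\Psi_A(0,s)X(s),\qquad\tilde Z(s)=\int_{-\infty}^s\varphi(u)\tilde L(du).
\end{align*}
Consider the orthogonal projection onto the closed span of the increments of $\tilde L$ up to time $s$. It fixes $\iota\mathcal L_s^-$ and maps $\iota\mathcal L_s^+$ into the span of the components of $\tilde Z(s)$. By Step 2, $\iota Z(s)=S(s)\tilde Z(s)$ for some $p\times m$ matrix $S(s)$.

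The covariance matrix of $Z(s)$ is regular, because $\Wr(f)\ne0$ near $-\infty$. Hence $m=p$, and both $S(s)$ and the covariance matrix $\tilde Q(s)$ of $\tilde Z(s)$ are regular. For $r>s$, the identity $E[Z(r)Z(s)']=E[Z(s)Z(s)']$ becomes $S(r)\tilde Q(s)S(s)'=S(s)\tilde Q(s)S(s)'$. So $S$ is constant. Differentiating the covariance matrices gives
\begin{align*}
\Sigma_L\,ff'=\Sigma_{\tilde L}\,S\varphi\varphi'S'.
\end{align*}
By Step 1 and \eqref{eq:jets}, there is an $x\ne0$ such that $x'f$ has a zero of multiplicity at least $p$. But $|x'f|$ is a positive multiple of $|(S'x)'\varphi|$, and $S'x\neq0$. This contradicts Lemma \ref{lem:input}(a).
\end{proof}

On the non-empty open set $\mathcal G_p\cap\mathcal U_p$ the least order of $Y$, and of $Y^{1/N}$ for large $N$, is therefore exactly $p+1$. This holds for every driving L\'evy process, whether one asks for equality of the processes, of their laws or only of their covariance functions.

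\end{document}
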